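# A short proof of the Li–Ng characterization of Fenchel duality for infinite sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ng characterized strong Fenchel duality for the sum of an arbitrary family of proper lower semicontinuous convex functions, by an epigraph formula and by $\epsilon$-subdifferential sum rules. We prove their theorem by one change of variable and one comparison of half-lines, assuming only that the summands and their sum are proper. We also prove directly that the duality holds for continuous real-valued convex summands with a real-valued sum, and we rederive their fuzzy KKT conditions. Their sufficient condition for nonnegative summands over a compact index set fails as stated. We give a counterexample and a short proof under a corrected hypothesis.

**Key words.** Fenchel duality, infinite sum, affine minorant, $\epsilon$-subdifferential, KKT conditions.

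**AMS subject classifications.** Primary, 90C25, 90C46; Secondary, 90C34, 46N10

## 1. Introduction

Let $f_1,\dots,f_n$ be proper convex functions on a Banach space $X$, all but one of which are continuous at some common point of their domains. Fenchel's duality theorem (cf. [14]) asserts that their sum $f$ satisfies
$$f^*(x^*)=\min\Big\{\sum_{i=1}^n f_i^*(x_i^*):\ \sum_{i=1}^n x_i^*=x^*\Big\}\qquad\text{for all }x^*\in X^*.$$
Li and Ng [8] studied this property for a sum $f=\sum_{i\in I}f_i$ over an arbitrary index set, where $x^*$ is decomposed into a weak* convergent sum. Their main theorem [8, Theorem 3.2] shows that it is equivalent to a formula for $\operatorname{epi}f^*$ and to each of two $\epsilon$-subdifferential sum rules.

The finite case is due to Burachik and Jeyakumar [1]; see also [2]. Later work on infinite sums includes Vallée and Zălinescu [13], Luc and Volle [9], and Hantoute, Jourani and Vicente-Pérez [5]. Dinh, Goberna and Volle [4] obtained related characterizations without convexity, for a different ("robust") sum and finitely supported dual variables. For the theorem itself, with $I$ infinite, the only proof we know is that of [8]. It consists of a lemma and a cycle of four implications, and it carries out a summability argument for conjugate values three times.

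In section 3 we replace this by two observations. First, one shear of $X^*\times\mathbb R$ carries both sides of the epigraph formula onto the two sides of the sum rule. Second, the duality formula is the epigraph formula read along vertical lines. The shear of a single epigraph is well known (see [1] and [8, (2.11)]). The saving comes from using it as a bijection that respects infinite sums, so that every step is an equivalence. The proof uses only the definitions.

Sections 4 and 5, which are not needed for the main theorem, treat the sufficient conditions and the KKT theorem of [8]. One of these results, [8, Theorem 4.4], is proved only with a stronger form of its hypothesis (C4). Example 4.4 shows that some strengthening is necessary.

## 2. Preliminaries

Throughout, $X$ is a real Banach space and $I$ is a nonempty set. A function $g:X\to\mathbb R\cup\{+\infty\}$ is proper if $\operatorname{dom}g:=\{x:g(x)<+\infty\}$ is nonempty. We write $\Gamma(X)$ for the proper lower semicontinuous convex functions, and $\delta_C$ for the indicator function of a set $C$.

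For proper $g$, put $g^*(x^*)=\sup_x\{\langle x^*,x\rangle-g(x)\}$ and $\operatorname{epi}g^*=\{(x^*,\alpha)\in X^*\times\mathbb R:g^*(x^*)\le\alpha\}$. For $\epsilon\ge0$ and $x\in\operatorname{dom}g$, put
$$\partial_\epsilon g(x)=\{x^*:\langle x^*,y-x\rangle\le g(y)-g(x)+\epsilon\ \text{ for all }y\in X\},$$
and let $\partial_\epsilon g(x)=\emptyset$ for $x\notin\operatorname{dom}g$. If $x\in\operatorname{dom}g$ and $\epsilon=\alpha+g(x)-\langle x^*,x\rangle$, then rearranging the defining inequalities gives
$$(x^*,\alpha)\in\operatorname{epi}g^*\iff \langle x^*,\cdot\rangle-\alpha\le g\iff \epsilon\ge0\ \text{ and }\ x^*\in\partial_\epsilon g(x).\tag{2.1}$$

A sum $\sum_i a_i$ over $I$ is the limit in $\mathbb R\cup\{+\infty\}$ of $\sum_{i\in J}a_i$ along the finite sets $J\subseteq I$, directed by inclusion. It exists whenever $a_i\ge b_i$ for a real family $(b_i)$ with real sum, because the partial sums of $a_i-b_i$ increase with $J$. In a dual space, $\sum_i^*$ denotes the corresponding weak* limit, and $\sum_i^*A_i$ is the set of all weak* convergent sums $\sum_i^*a_i$ with $a_i\in A_i$.

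In sections 3 and 4 we assume that
$$f\text{ and all }f_i\text{ are proper, and}\quad f(x)=\sum_i f_i(x)\ \text{ for all }x\in X.\tag{2.2}$$
In particular, $\operatorname{dom}f\subseteq\operatorname{dom}f_i$ for each $i$. We abbreviate
$$E:={\sum_i}^*\operatorname{epi}f_i^*,\qquad S_\epsilon(x):=\bigcup\Big\{{\sum_i}^*\partial_{\epsilon_i}f_i(x):\ \epsilon_i\ge0,\ \sum_i\epsilon_i=\epsilon\Big\}.$$

The following classical theorems are used only in sections 4 and 5.

- **Hahn–Banach** [10, Theorem III.5]. Let $p$ be a real-valued convex function on a real vector space. A linear functional dominated by $p$ on a subspace has a linear extension dominated by $p$ everywhere.
- **Fenchel–Moreau** [14, Theorem 2.3.3]. A proper lower semicontinuous convex function on a Hausdorff locally convex space equals its biconjugate. In particular, a closed convex cone equals its bipolar.
- **Carathéodory** [11, Corollary 17.1.2]. In dimension $m$, a finite sum of vectors from a family of convex cones can be rewritten as a sum of at most $m$ vectors, taken from cones with distinct indices.

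## 3. Characterization of Strong Fenchel Duality

When $f$ and the $f_i$ belong to $\Gamma(X)$, the following is [8, Theorem 3.2].

**Theorem 3.1.** *Under (2.2), the following four statements are equivalent.*

(i) *$\partial_\epsilon f(x)\subseteq S_\epsilon(x)$ for all $\epsilon\ge0$ and $x\in X$.*

(ii) *$\partial_\epsilon f(x)=S_\epsilon(x)$ for all $\epsilon\ge0$ and $x\in\operatorname{dom}f$.*

(iii) *$\operatorname{epi}f^*=E$.*

(iv) *$f^*(x^*)=\min\{\sum_i f_i^*(x_i^*):\sum_i^*x_i^*=x^*\}$ for all $x^*\in X^*$.*

*They imply*

(v) *$\inf_X f=\max\{-\sum_i f_i^*(x_i^*):\sum_i^*x_i^*=0\}$.*

*Proof.* [(i) $\Leftrightarrow$ (ii) $\Leftrightarrow$ (iii)] Adding the inequalities $\langle x_i^*,\cdot\rangle-\alpha_i\le f_i$ shows that
$$E\subseteq\operatorname{epi}f^*.\tag{3.1}$$
Fix $x\in\operatorname{dom}f$ and change variables by
$$\epsilon=\alpha+f(x)-\langle x^*,x\rangle,\qquad \epsilon_i=\alpha_i+f_i(x)-\langle x_i^*,x\rangle .$$
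When $\sum_i^*x_i^*=x^*$, we have $\sum_i\alpha_i=\alpha$ if and only if $\sum_i\epsilon_i=\epsilon$. Hence, by (2.1), the bijection $(x^*,\alpha)\mapsto(x^*,\epsilon)$ maps
$$\operatorname{epi}f^*\ \text{ onto }\ \bigcup_{\epsilon\ge0}\partial_\epsilon f(x)\times\{\epsilon\}\qquad\text{and}\qquad E\ \text{ onto }\ \bigcup_{\epsilon\ge0}S_\epsilon(x)\times\{\epsilon\}.$$
At this $x$, therefore, (i) says that $\operatorname{epi}f^*\subseteq E$ and (ii) says that $\operatorname{epi}f^*=E$. By (3.1), both are equivalent to (iii). For $x\notin\operatorname{dom}f$, (i) is vacuous.

[(iii) $\Leftrightarrow$ (iv)] Fix $x^*$, and let $V\subseteq\mathbb R\cup\{+\infty\}$ be the set of sums in (iv). These sums exist because $f_i^*(x_i^*)\ge\langle x_i^*,x\rangle-f_i(x)$ with $x\in\operatorname{dom}f$. Also $V\ne\emptyset$, since we may take one $x_i^*$ equal to $x^*$ and the others zero. For real $\alpha$,
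$$(x^*,\alpha)\in E\iff \alpha\ge v\ \text{ for some }v\in V.\tag{3.2}$$
For "$\Rightarrow$", add the inequalities $\alpha_i\ge f_i^*(x_i^*)$. For "$\Leftarrow$", take $\alpha_i=f_i^*(x_i^*)$ and add the surplus $\alpha-v$ to one of them.

Thus the sections of $\operatorname{epi}f^*$ and $E$ over $x^*$ are $[f^*(x^*),+\infty)$ and $\bigcup_{v\in V}[v,+\infty)$. They coincide exactly when $f^*(x^*)=\min V$. This includes the case where both are empty, in which $V=\{+\infty\}$.

Finally, (v) is (iv) at $x^*=0$. $\square$

**Note 3.2.** The proof shows that it suffices to verify (i), for all $\epsilon\ge0$, at a single point of $\operatorname{dom}f$.

## 4. Sufficient Conditions

### 4.1. Continuous summands

For continuous real-valued convex $f$ and $f_i$, Li and Ng show that $E$ is weak* dense in $\operatorname{epi}f^*$. They obtain equality when $I$ is countable and $\operatorname{dom}f^*$ is the range of $\partial f$ [8, Theorems 4.1 and 4.2]. Both proofs rely on a sum rule from [15]. The next theorem contains both results and does not use that rule.

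**Theorem 4.1.** *Assume (2.2). If each $f_i$ is convex, real-valued and continuous, and $f$ is real-valued, then $\operatorname{epi}f^*=E$.*

*Proof.* Let $(x^*,\alpha)\in\operatorname{epi}f^*$. Let $W$ be the vector space of families $u=(u_i)\in X^I$ that are constant outside a finite set. The function $p(u)=\alpha+\sum_if_i(u_i)$ is real-valued and convex on $W$. It dominates $x^*$ on the constant families, which we identify with $X$. Extend $x^*$ to a linear functional $L\le p$ on $W$.

Let $x_i^*(y)$ be the value of $L$ at the family equal to $y$ at $i$ and to $0$ elsewhere. For finite $J\subseteq I$, put $r_J=x^*-\sum_{i\in J}x_i^*$. At the family equal to $u_i$ for $i\in J$ and to $y$ elsewhere, $L\le p$ reads
$$\sum_{i\in J}\big(x_i^*(u_i)-f_i(u_i)\big)+r_J(y)\le\alpha+\sum_{i\notin J}f_i(y).\tag{4.1}$$
The last sum tends to $0$ as $J$ increases. We use (4.1) three times.

Taking $J=\{i\}$ and $y=0$ shows that $x_i^*$ is bounded above near the origin. Hence $x_i^*\in X^*$.

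Taking $u_i=0$ for $i\in J$ gives $\limsup_J r_J(y)\le\alpha+f(0)$ for every $y$. Replace $y$ by $\pm ty$, divide by $t$ and let $t\to+\infty$. This gives $r_J(y)\to0$, that is, $x^*=\sum_i^*x_i^*$.

Taking $y=0$, then the supremum over the $u_i$, and then the limit in $J$, gives $\sum_if_i^*(x_i^*)\le\alpha$. So $(x^*,\alpha)\in E$ by (3.2). The reverse inclusion is (3.1). $\square$

For countable $I$, the equivalent statement (ii) is a case of a theorem of Correa, Hantoute and Pérez-Aros [3, Theorem 2]. Their proof uses a finite-dimensional reduction, a compactness argument and the decomposition of $(L^\infty)^*$. Arbitrary index sets are treated in [5] by reduction to countable ones, so we claim no priority for the statement. The idea of giving each summand its own variable and then removing a singular remainder comes from the theory of convex integral functionals [12].

### 4.2. Nonnegative summands

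For $M\subseteq X^*\times\mathbb R$, put $g_M(x)=\sup\{\langle x^*,x\rangle-\alpha:(x^*,\alpha)\in M\}$. We need a standard form of the Fenchel–Moreau theorem (cf. [7, Lemma 2.3]). If $M$ is convex, $M+\{0\}\times[0,\infty)=M$, and $g_M$ is proper, then
$$\operatorname{epi}g_M^*=\overline M^{\,w^*}.\tag{4.2}$$
Indeed, $\overline M^{\,w^*}$ is the epigraph of a weak* lower semicontinuous convex function $\varphi$ whose conjugate on $X$ is $g_M$. Since $g_M$ is proper, so is $\varphi$. Hence $\varphi=g_M^*$.

**Theorem 4.2** ([8, Theorem 4.3]). *Assume (2.2), with every $f_i\in\Gamma(X)$ nonnegative. Let $M$ be the union of the sets $\sum_{i\in J}\operatorname{epi}f_i^*$ over finite $J\subseteq I$. Then $\operatorname{epi}f^*=\overline M^{\,w^*}=\overline E^{\,w^*}$.*

*Proof.* Each $\operatorname{epi}f_i^*$ contains the origin. So $M$ is a directed union of convex sets, and $M\subseteq E\subseteq\operatorname{epi}f^*$. Moreover, $g_M=\sup_J\sum_{i\in J}f_i^{**}=f$. Apply (4.2). $\square$

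In the next theorem, $K^\circ\subseteq X\times\mathbb R$ is the negative polar of a cone $K\subseteq X^*\times\mathbb R$, and $K|_Z$ is the set of restrictions of its elements to a subspace $Z$.

**Theorem 4.3.** *In the setting of Theorem 4.2, let $I$ be a compact metric space, and assume the following.*

(C1) *$\operatorname{epi}f_i^*=D_i+K_i$, where $D_i\ni0$ is convex and weak\* compact, and $K_i$ is a weak\* closed convex cone.*

(C2) *$\sum_i\operatorname{diam}D_i<\infty$.*

(C3) *$K_{i_0}^\circ\subseteq Z:=H\times\mathbb R$ for some $i_0\in I$ and some finite-dimensional subspace $H$ of $X$. Put $m=\dim Z$.*

(C4′) *Let $n=\min\{m,|I|\}$, and let $P$ be the closure in $I^n$ of the set of tuples with distinct entries. If $(i_1,\dots,i_n)\in P$, $z_j\in K_{i_j}|_Z$ and $z_1+\dots+z_n=0$, then every $z_j=0$.*

(C5) *The set $\{(i,z):z\in K_i|_Z\}$ is closed in $I\times Z^*$.*

*Then $\operatorname{epi}f^*=E$.*

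*Proof.* Since $\|d_i\|\le\operatorname{diam}D_i$ for $d_i\in D_i$, the sums $\sum_id_i$ converge in norm, uniformly on $\prod_iD_i$. Summation is therefore continuous for the weak* topologies, and its range $D$ is weak* compact by Tychonoff's theorem.

Let $K$ be the convex cone of finite sums of elements of the $K_i$. Then $M\subseteq D+K\subseteq E$. A compact set plus a closed set is closed, so by Theorem 4.2 and (3.1) it suffices to prove that $K$ is weak* closed.

By (C3) and the bipolar theorem, $Z^\perp\subseteq K_{i_0}\subseteq K$. Hence $K$ is the preimage of $K|_Z$ under the weak* continuous restriction map, and we need only show that $K|_Z$ is closed. The set
$$T=\Big\{\sum_{j=1}^nz_j:\ (i_1,\dots,i_n)\in P,\ z_j\in K_{i_j}|_Z,\ \sum_{j=1}^n\|z_j\|=1\Big\}$$
is compact by (C5), and $0\notin T$ by (C4′). By Carathéodory's theorem, $K|_Z=\{0\}\cup\{\lambda t:\lambda>0,\ t\in T\}$. If a sequence $\lambda_kt_k$ in this set converges, then $(\lambda_k)$ is bounded, and passing to a subsequence shows that the limit lies in $K|_Z$. $\square$

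Conditions (C1)–(C3) are those of [8, Theorem 4.4], and (C5) is its upper semicontinuity condition in the form used there. Condition (C4) of [8] imposes the requirement in (C4′) only on $m$ *distinct* indices. The proof in [8], however, applies it to a limit of tuples, whose entries may coincide. The following example shows that the distinction matters.

**Example 4.4.** Let $X=H=\mathbb R^2$, $I=[0,1]$ and $f_t=\delta_{C_t}$, where
$$C_0=\mathbb R\times\{0\},\qquad C_t=\{(u,v):tu+v\le t+t^2\}\quad(0<t\le1).$$
Then $f$ is the indicator function of $(-\infty,1]\times\{0\}$. Take $D_t=\{0\}$ and $K_t=\operatorname{epi}f_t^*$, that is,
$$K_0=\{0\}\times\mathbb R\times[0,\infty),\qquad K_t=\{(\lambda t,\lambda,\alpha):\lambda\ge0,\ \alpha\ge\lambda(t+t^2)\}\quad(t>0).$$
Conditions (C1)–(C3) and (C5) follow at once from these formulas.

To check (C4), suppose that vectors from cones with distinct indices sum to zero. Their last coordinates are nonnegative, so they all vanish. This forces the vectors with $t>0$ to vanish, and then also the remaining one, if there is one.

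Now $(1,0,1)\in\operatorname{epi}f^*$. If this point belonged to $E$, there would be numbers $\lambda_t\ge0$ with $\sum_{t>0}\lambda_tt=1$ and $\sum_{t>0}\lambda_t(t+t^2)\le1$, which is impossible. So $\operatorname{epi}f^*\ne E$.

## 5. Application to KKT Conditions

Let $0\notin I$, let $f_0$ and $f_i$ $(i\in I)$ belong to $\Gamma(X)$, and consider the problem
$$\text{minimize } f_0(x)\quad\text{over}\quad C:=\{x:f_i(x)\le0\text{ for all }i\in I\}.\tag{5.1}$$
A point $\bar x\in C\cap\operatorname{dom}f_0$ is an $\epsilon$-solution if $f_0(\bar x)\le\inf_Cf_0+\epsilon$. Following the epigraph method of Jeyakumar, Lee and Dinh [6], we obtain the fuzzy KKT conditions without the intermediate sum rule used in [8].

**Theorem 5.1.** *Let $\epsilon\ge0$, let $\bar x$ be an $\epsilon$-solution of (5.1), let $\eta>0$, and let $U$ be a weak\* neighbourhood of $0$. Then there are a finite, possibly empty, set $J\subseteq I$, numbers $\epsilon_0,\epsilon_i\ge0$ and $\lambda_i>0$, and functionals $x_0^*\in\partial_{\epsilon_0}f_0(\bar x)$ and $x_i^*\in\partial_{\epsilon_i}(\lambda_if_i)(\bar x)$ $(i\in J)$ such that*
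$$0\in x_0^*+\sum_{i\in J}x_i^*+U,\qquad \epsilon_0+\sum_{i\in J}\epsilon_i-\sum_{i\in J}\lambda_if_i(\bar x)<\epsilon+\eta.\tag{5.2}$$

*Proof.* Let $K$ be the convex cone generated by the origin and the sets $\operatorname{epi}f_i^*$ $(i\in I)$. Put $M=\operatorname{epi}f_0^*+K$. By the Fenchel–Moreau theorem, $g_M=f_0+\delta_C$, and this function is bounded below by $f_0(\bar x)-\epsilon$. So (4.2) gives $(0,\epsilon-f_0(\bar x))\in\overline M^{\,w^*}$. Hence some $(y^*,\beta)\in M$ satisfies
$$-y^*\in U,\qquad \beta+f_0(\bar x)-\langle y^*,\bar x\rangle<\epsilon+\eta.\tag{5.3}$$
With $\lambda_0=1$, write $(y^*,\beta)=\sum_{i\in J\cup\{0\}}(x_i^*,\alpha_i)$, where $\lambda_i>0$ and $(x_i^*,\alpha_i)\in\lambda_i\operatorname{epi}f_i^*=\operatorname{epi}(\lambda_if_i)^*$. Put $\epsilon_i=\alpha_i+\lambda_if_i(\bar x)-\langle x_i^*,\bar x\rangle$. By (2.1), $\epsilon_i\ge0$ and $x_i^*\in\partial_{\epsilon_i}(\lambda_if_i)(\bar x)$. In these variables, (5.3) is (5.2). $\square$

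Both $\epsilon_0+\sum_{i\in J}\epsilon_i$ and $-\sum_{i\in J}\lambda_if_i(\bar x)$ are nonnegative, so each lies in $[0,\epsilon+\eta]$. This gives [8, Theorem 5.2].
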